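\documentclass[a4paper,twocolumn]{IEEEtran}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myeg}{Example}
\newtheorem{myrek}{Remark}
\newtheorem{myprb}{Problem}
\newtheorem{mycom}{Complexity Analysis}
\newcommand{\val}{\mathrm{val}}

\title{Optimal State-Attack Strategies for Anonymity and Opacity Violation in Discrete Event Systems: Synthesis, Budget Bounds, and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state attack tells an intruder whether the current state of a system lies in a given subset of states.
For fully observable nondeterministic automata with $n$ states and event set $E$, Li and Hadjicostis asked whether $D$ such attacks can force a violation of current-state anonymity or opacity, and proposed a test that takes time $O((D|E|2^n)^2)$.
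That test can accept a system in which no violation can be forced.
We solve the problem exactly: in time $O(|E|2^n)$, independent of $D$, we compute the least sufficient number of attacks and a strategy that attains it.
For $n\ge3$, the largest finite value of this number is exactly $\binom{n-1}{2}+1$ for anonymity, and lies between $2^{n-2}$ and $2^{n-1}$ for opacity.
For anonymity, the decision problem is NL-complete with no attacks or unlimited attacks, yet PSPACE-complete for every fixed $D\ge1$.
With $D$ written in binary, it is PSPACE-complete for anonymity and EXPTIME-complete for opacity.
Under the strong exponential time hypothesis, the base $2$ in our running time is optimal for both properties and every fixed $D\ge1$.
\end{abstract}

\begin{IEEEkeywords}
Discrete event system, state attacks, anonymity, opacity, computational complexity.
\end{IEEEkeywords}

\section{Introduction}

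Networked control systems expose their activity to outside observers, who may use it to infer confidential information.
In discrete event systems, such leaks are commonly described by the observer's estimate of the current state.
Anonymity fails when the estimate is a single state, and opacity fails when it contains only secret states; see \cite{Yin} for an overview of opacity.
Recent work treats multi-step forms of anonymity \cite{Zhang} and opacity under sensor attacks \cite{Zheng}.

Li and Hadjicostis \cite{LH} introduced an intruder that can ask, at most $D$ times, whether the current state belongs to a fixed set.
Their Problem~2 asks whether these \emph{state attacks} can be timed so that a violation occurs however the system behaves.
Their main result \cite[Theorem~3]{LH} is a criterion based on a \emph{final verifier}, built in time $O((D|E|2^n)^2)$ for a given $D\ge 1$.
They treat anonymity and opacity in the same way and give no lower bounds.
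The formal condition behind their criterion asks that a violation remain \emph{possible}, which does not make it unavoidable (Example~\ref{eg:gap}).
The present paper concerns Problem~2 as posed, in which the violation must occur.

The cost of information has been studied in other models.
Cassez and Tripakis \cite{CT} minimize the mean cost of event sensors for fault diagnosis.
Bertrand and Genest \cite{BG} minimize the number of requests for the exact state that a controller needs in order to reach a goal almost surely.
In our setting, the intruder does not control the system, a request returns one bit, and the goal is knowledge itself.

Without attacks, the problem is close to periodic detectability.
Shu and Lin \cite{SL} verify strong periodic detectability by tracking pairs of states, and Masopust \cite{M} shows that it is NL-complete.
Balun and Masopust \cite{BM} show that strong periodic D-detectability is PSPACE-complete.
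Our classification for $D=0$ parallels these results and is included for comparison.
For opacity against a passive intruder, Balun \emph{et al.} \cite{BMO} exclude time $O^*(2^{n/c})$, $c>2$, under the strong exponential time hypothesis (SETH).

Working in the model of \cite{LH}, with fully observable events and one attacked set, this paper makes the following contributions.
\begin{enumerate}
\item We compute the minimum budget $D^*$ and an optimal strategy in time $O(|E|2^n)$ (Theorem~\ref{thm:alg}). This settles all budgets at once. The method combines the subset construction for games \cite{Reif} with a Dijkstra-type algorithm for min-max distances \cite{Kh}.
\item We bound $D^*$ when it is finite. The worst case is quadratic for anonymity, where we find it exactly (Theorem~\ref{thm:anon}). It is exponential for opacity, where we find it within a factor of two (Theorem~\ref{thm:opac}).
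\item We classify the decision problem (Theorem~\ref{thm:class}). A single attack raises anonymity from NL-complete to PSPACE-complete. A binary budget leaves anonymity in PSPACE but makes opacity EXPTIME-complete.
\item Under SETH, we show that the base $2$ is optimal for every fixed $D\ge1$. For anonymity, we also show that it is PSPACE-hard to tell $D^*\le2$ from $D^*\ge n^{2-\epsilon}$ (Theorem~\ref{thm:fine}).
\end{enumerate}

\section{Preliminaries}

A system is a nondeterministic finite automaton $G=(X,E,\delta,X_0)$ with $\delta:X\times E\to2^X$, nonempty $E$ and $X_0$, and $n=|X|$.
All events are observable.
For $B\subseteq X$, put $\delta(B,e)=\bigcup_{x\in B}\delta(x,e)$ and $T(B)=\{e:\delta(B,e)\ne\emptyset\}$.
A state $x$ is \emph{dead} if $T(\{x\})=\emptyset$.
A \emph{run} is a sequence $x_0e_1x_1e_2\cdots$ with $x_0\in X_0$ and $x_{t+1}\in\delta(x_t,e_{t+1})$.
It is \emph{maximal} if it is infinite or ends in a dead state.
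In constructions, transitions that are not listed are absent.

\begin{mydef}
(Violating and safe sets)
For anonymity, a nonempty set $C\subseteq X$ is \emph{violating} if $|C|=1$.
For opacity with secret states $X_S$, it is \emph{violating} if $C\subseteq X_S$.
A nonempty set that is not violating is \emph{safe}. \hfill$\square$
\end{mydef}

In both cases, every superset of a safe set is safe.

We use the following standard facts \cite{AB}.
Reachability in directed acyclic graphs is NL-complete, and NL is closed under complement.
Reachability in an $N$-vertex graph can be decided in space $O(\log^2N)$ given a test for edges (Savitch's theorem).
Alternating polynomial space equals EXPTIME \cite{CKS}.
SETH \cite{IP} is the hypothesis that for every $\eta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$.

\section{Enforcing a violation with a bounded number of state attacks}

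\subsection{Problem setup}

Fix a set of attacked states $X_A$ and put $X_{NA}=X\setminus X_A$.
We call these two sets the \emph{sides} and assume that both are nonempty, since otherwise attacks reveal nothing.
A set is \emph{one-sided} if it is contained in one side.
The \emph{parts} of $B$ are the nonempty sets among $B\cap X_A$ and $B\cap X_{NA}$.

At each instant $t=0,1,\dots$ of a run, the intruder either waits ($N$) or attacks ($Y$).
An attack returns $1$ if $x_t\in X_A$ and $0$ otherwise.
A \emph{strategy} makes this choice from the events and results seen so far.
Let $B_t$ and $C_t$ be the estimates before and after the choice.
Thus $B_0=X_0$ and $B_{t+1}=\delta(C_t,e_{t+1})$.
If the intruder waits, then $C_t=B_t$; otherwise $C_t$ is the part of $B_t$ that contains $x_t$.

\begin{mydef}\label{def:enf}
(Enforced violation)
A strategy \emph{enforces a violation with $D$ attacks} if, on every maximal run, there is an instant $t$ such that $C_t$ is violating and at most $D$ attacks occur at instants $0,\dots,t$.
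The \emph{minimum budget} $D^*$ is the least $D\in\mathbb N$ for which such a strategy exists, or $\infty$ if there is none. \hfill$\square$
\end{mydef}

\begin{myprb}
Decide whether $D^*\le D$. More generally, compute $D^*$ and a strategy that attains it.
\end{myprb}

\begin{myeg}\label{eg:gap}
Let $X=\{1,2,3\}$, $X_0=\{1,2\}$ and $X_A=\{3\}$.
Event $a$ is a self-loop at every state, and event $b$ takes every state to $3$.
The only estimates are $\{1,2\}$ and $\{3\}$, and $b$ always leads to $\{3\}$.
Hence, for every $D$, the constructions of \cite{LH} keep the whole attack-observer, and the final verifier for anonymity is nonempty.
However, along $aaa\cdots$ the estimate stays $\{1,2\}$ whatever the intruder does.
Thus $D^*=\infty$. \hfill$\triangle$
\end{myeg}

The reason is that \cite[Definitions~12 and~13]{LH} ask for \emph{some} violating continuation, which the system need never generate.

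\subsection{Problem formulation}

We use the three state types of \cite{LH}, but replace the attack counter by edge costs.

\begin{mydef}
(Attack game)
For every nonempty $B\subseteq X$, the game has vertices $(A,B)$, $(AY,B)$ and $(S,B)$.
\begin{enumerate}
\item At $(A,B)$, the intruder moves to $(S,B)$ by $N$ or to $(AY,B)$ by $Y$.
\item At $(AY,B)$, the system moves to $(S,C)$ for a part $C$ of $B$.
\item If $C$ is violating, then $(S,C)$ is a \emph{target} and the play ends. If $C$ is safe and contains a dead state, the only edge at $(S,C)$ is a self-loop. Otherwise the system moves from $(S,C)$ to $(A,\delta(C,e))$ for some $e\in T(C)$.
\end{enumerate}
Edges labeled $Y$ cost $1$, and all other edges cost $0$. \hfill$\square$
\end{mydef}

\begin{lem}\label{lem:game}
A strategy enforces a violation with $D$ attacks if and only if all of its plays from $(A,X_0)$ reach a target at cost at most $D$.
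\end{lem}
\begin{IEEEproof}
Every maximal run determines a play, which gives the ``if'' direction.
Conversely, by induction on $t$, each state of $C_t$ ends a run that produces the given play up to instant $t$.
Hence a play that reaches a target is produced by a finite run, which extends to a maximal one.
A play that reaches a self-loop is produced by a run ending in a dead state.
Any other play is produced by an infinite run, by K\"onig's lemma.
So a losing play yields a maximal run on which the strategy fails.
\end{IEEEproof}

From now on we argue in the game, where the system chooses both the events and the attack results.

\section{Verification and synthesis of a minimum-budget strategy}

Algorithm~\ref{alg} labels the vertices backward from the targets, in order of increasing cost.

\begin{algorithm}[!htbp]
\caption{Minimum budget and optimal strategy.}\label{alg}
\KwIn{The attack game.}
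\KwOut{Labels $\val$ and actions $\mathrm{act}$.}
Set $\val(v)=\infty$ and $\mathrm{cnt}(v)=$ the out-degree of $v$, for all $v$\;
Let all lists $Q_d$ be empty, put $(v,-)$ in $Q_0$ for each target $v$, and set $d=0$\;
\While{$Q_d$ is nonempty}{
 Remove an entry $(v,\alpha)$ from $Q_d$\;
 \If{$\val(v)=\infty$}{
  Set $\val(v)=d$ and $\mathrm{act}(v)=\alpha$\;
  \For{each edge $u\to v$, with label $\sigma$ and cost $c$}{
   \eIf{$u$ is of type $A$}{Add $(u,\sigma)$ to $Q_{d+c}$\;}
   {Decrease $\mathrm{cnt}(u)$ by one; if it becomes $0$, add $(u,-)$ to $Q_d$\;}
  }
 }
 \lIf{$Q_d$ is empty}{increase $d$ by one}
}
\end{algorithm}

\begin{mycom}
We count operations on words of $O(n+\log|E|)$ bits.
The game has fewer than $3\cdot2^n$ vertices and at most $(|E|+4)2^n$ edges.
Each $\delta(B,e)$ is obtained by one union, as $\delta(B\setminus\{x\},e)\cup\delta(x,e)$ with $x$ the last state of $B$.
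So the game is built in time $O(|E|2^n)$.
Each vertex is labeled at most once, and each edge creates at most one list entry.
The total time is therefore $O(|E|2^n)$.
\end{mycom}

\begin{thm}\label{thm:alg}
(Verification and synthesis)
For anonymity and for opacity, $\val(v)$ is the least cost at which the intruder can force a target from $v$.
In particular, $D^*=\val(A,X_0)$ is computed in time $O(|E|2^n)$.
If $D^*<\infty$, then choosing $\mathrm{act}(A,B_t)$ at each instant enforces a violation with $D^*$ attacks, after fewer than $2^n$ events.
\end{thm}
\begin{IEEEproof}
Labels are assigned in nondecreasing order.
Suppose that the intruder follows $\mathrm{act}$ from a vertex $v$ with finite label.
Every move leads to a vertex that was labeled earlier, and lowers the label by at least the cost of the move.
Hence no vertex repeats, and a target is reached at cost at most $\val(v)$.
There are fewer than $2^n$ vertices of type $A$, which bounds the number of events.

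Conversely, entries are added only to $Q_d$ and $Q_{d+1}$, so all lists are empty at termination.
Hence $\val(u)\le c+\val(u')$ for every edge $u\to u'$ of cost $c$ that leaves a vertex of type $A$.
Every other non-target vertex $u$ has a successor $u'$ with $\val(u')\ge\val(u)$: take an unlabeled successor if there is one, and the last one labeled otherwise.
If the system always chooses such a successor, the cost paid plus the current label never decreases.
So a target cannot be reached from $v$ at cost less than $\val(v)$.
Lemma~\ref{lem:game} completes the proof.
\end{IEEEproof}

The optimal strategy depends only on the current estimate and needs no attack counter.

\begin{myeg}
Let $X=X_0=\{1,2,3\}$ and $X_A=\{3\}$.
A single event takes $3$ to $\{1,3\}$ and takes each of $1,2$ to $\{2,3\}$.
For anonymity, $(A,\{2,3\})$ receives label $1$, since an attack separates the two states.
Then $(S,\{1,2\})$ and $(AY,X)$ receive label $1$, and $(A,X)$ receives label $2$.
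Thus $D^*=2$. The two attacks must be consecutive, because waiting once restores the estimate $X$. \hfill$\triangle$
\end{myeg}

\section{Bounds on the minimum budget}

We first characterize the systems in which no number of attacks suffices.

\begin{mydef}
(Chain)
A \emph{chain} is a finite or infinite sequence of safe sets $P_0,P_1,\dots$ such that $P_0\subseteq X_0$ and each $P_{t+1}$ is contained in $\delta(P_t,e)$ for some event $e$.
It is \emph{endless} if it is infinite or its last member contains a dead state.
It is \emph{one-sided} if all its members are, and a \emph{pair chain} if all its members have two elements. \hfill$\square$
\end{mydef}

\begin{lem}\label{lem:chain}
\begin{enumerate}
\item If there is an endless one-sided chain, then every strategy fails, even with unlimited attacks. Otherwise, no one-sided chain repeats a member, and $D^*<\infty$.
\item $D^*=0$ if and only if there is no endless chain.
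\item For anonymity, every chain contains, member by member, a pair chain of the same length, which can be chosen endless if the given chain is.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
1) Given an endless one-sided chain, the system plays its events and answers an attack at instant $t$ with the side of $P_t$.
Then $P_t\subseteq C_t$ for all $t$, so no target is reached.
Now suppose that there is no such chain.
A one-sided chain with a repeated member could be continued periodically, so one-sided chains have distinct members and bounded length.
If the intruder attacks at every instant, the safe estimates $C_0,C_1,\dots$ form a one-sided chain, and none of them contains a dead state.
So a violation occurs after a bounded number of attacks.

2) The same argument applies with no attacks and arbitrary chains.

3) For a finite chain, choose a pair in the last member, including a dead state if there is one, and proceed backward.
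Given a pair in $P_{t+1}$, choose a predecessor in $P_t$ for each of its elements.
If the predecessors coincide, add any other element of $P_t$.
For an infinite chain, apply this to its prefixes and use K\"onig's lemma.
\end{IEEEproof}

Part 3 is the idea behind the detector of \cite{SL}.
Let $n_A=|X_A|$, and let
\[
M=\binom{n_A}{2}+\binom{n-n_A}{2}
\]
be the number of one-sided pairs.

\begin{thm}\label{thm:anon}
(Budget for anonymity)
If $D^*<\infty$, then $D^*\le M+1$, and attacking at every instant succeeds within this bound.
For all $n\ge3$ and $1\le n_A\le n-1$, some system without dead states has $D^*=M+1$.
In particular, the largest finite value of $D^*$ on $n\ge3$ states is $\binom{n-1}{2}+1$.
\end{thm}
\begin{IEEEproof}
If $D^*<\infty$, then by Lemma~\ref{lem:chain} every one-sided chain has at most $M$ members, none containing a dead state.
So attacking at every instant produces a violation by instant $M$.

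For equality, list the one-sided pairs as $P_i=\{p_i,p_i'\}$, $1\le i\le M$.
Choose $z_i$ on the side opposite to $P_i$, and put $Z_i=P_i\cup\{z_i\}$ and $X_0=Z_1$.
Introduce events $e_1,\dots,e_{M-1}$ and $\rho$, with
\begin{align*}
\delta(p_i,e_i)&=\{p_{i+1},z_{i+1}\},\\
\delta(p_i',e_i)&=\{p_{i+1}',z_{i+1}\},\\
\delta(x,\rho)&=\{p_1,z_1\}\quad(x\in X_A),\\
\delta(x,\rho)&=\{p_1',z_1\}\quad(x\in X_{NA}).
\end{align*}
Call a set \emph{mixed} if it meets both sides.
An attack on $Z_i$ leaves $P_i$ or a singleton.
From $P_i$, event $e_i$ gives $Z_{i+1}$.
Every other enabled event gives a mixed pair, which the next attack reduces to a singleton.
Hence attacking at every instant succeeds, and $D^*<\infty$.

Now let the system answer an attack on $Z_i$ with $P_i$, and then play $e_i$ if $i<M$ and $\rho$ if $i=M$.
Whenever the intruder waits, let the system play $\rho$.
Every $B_t$ is mixed, so waiting never yields a violation and always resets the estimate to $Z_1$.
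The intruder must therefore attack $Z_1,\dots,Z_M$ and the following mixed pair, which takes $M+1$ attacks.
Finally, $M$ is largest for $n_A=1$, where it equals $\binom{n-1}{2}$.
\end{IEEEproof}

For opacity, pairs no longer suffice.
The next construction stores a binary counter in the estimate, a device used by Ryzhikov \cite{Ry} for shortest mortal words.

\begin{thm}\label{thm:opac}
(Budget for opacity)
If $D^*<\infty$, then $D^*\le2^{n-1}$.
For every $n\ge3$, some system without dead states, with one attacked state and one non-secret state, has $2^{n-2}\le D^*<\infty$.
\end{thm}
\begin{IEEEproof}
Let $D^*<\infty$, and let the intruder attack exactly when $B_t$ is safe.
Suppose that it attacks at instant $t$, with no earlier violation.
Then it has attacked at all earlier instants.
Some part $H$ of $B_t$ contains a non-secret state, so $C_0,\dots,C_{t-1},H$ is a one-sided chain.
By Lemma~\ref{lem:chain}, its members are distinct, whence
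\[
t+1\le 2^{n_A}+2^{n-n_A}-2\le2^{n-1}.
\]
No safe $C_t$ contains a dead state, by the same lemma. This proves the upper bound.

For the lower bound, let $m=n-2$ and $X=X_0=\{k_0,\dots,k_{m-1},\star,z\}$.
Let $X_A=\{z\}$, and let $\star$ be the only non-secret state.
For $0\le j<m$, event $d_j$ takes $k_j$ to $\{k_0,\dots,k_{j-1},\star,z\}$ and fixes each $k_i$ with $i>j$.
Event $\rho$ takes $z$ to $X$ and every other state to $z$.
The \emph{count} of a set $B$ is $\sum_{k_j\in B}2^j$.

After an attack, the estimate is either $\{z\}$, which is violating, or a set without $z$.
From such a set, the only events that produce $\star$ are the $d_j$ for which $k_j$ is present, and each of them lowers the count.
Hence attacking at every instant succeeds.

Conversely, let the system answer each attack with $0$.
If the count is positive, it then plays $d_j$ for the least $j$ with $k_j$ present, which lowers the count by exactly one.
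Whenever the intruder waits, the estimate contains $\star$ and $z$, and the system restores $X$ by $\rho$.
The intruder must therefore attack at each of the counts $2^m-1,\dots,0$.
\end{IEEEproof}

\section{Complexity of attack-enforced violation}

\subsection{Upper bounds}

\begin{lem}\label{lem:space}
For both properties, $D^*\le D$ can be decided in space polynomial in $n$, $|E|$ and $D$.
\end{lem}
\begin{IEEEproof}
Call $B$ \emph{$d$-open} if it is safe and $\val(AY,B)\ge d$.
We claim that $\val(A,B)>d$ if and only if there is a path $B=B_0,B_1,\dots$ of $d$-open sets, with $B_{t+1}=\delta(B_t,e_{t+1})$, that is infinite or ends in a set containing a dead state.

Given such a path, the system follows it until the first attack.
That attack commits the intruder to a total cost above $d$, and never attacking yields no violation.
If there is no such path, the intruder waits for the first estimate that is not $d$-open.
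This estimate is violating, or attacking it wins at total cost at most $d$.
The claim follows.

The claim reduces the test $\val(A,B)>d$ to reachability of a cycle or a dead state in a graph on the $d$-open sets.
Savitch's theorem decides this in polynomial space, apart from the test for being $d$-open.
Every safe set is $0$-open.
For $d\ge1$, a set $B$ is $d$-open exactly when it has a safe part $H$ that either contains a dead state or satisfies $\val(A,\delta(H,e))>d-1$ for some $e\in T(H)$.
The recursion thus has depth $D+1$, and each level uses polynomial space.
\end{IEEEproof}

\subsection{Lower bounds for a fixed budget}

By Lemma~\ref{lem:chain}, a one-sided pair that can persist forever defeats every strategy for anonymity.
A hard instance therefore cannot simply keep its data in the estimate.
Instead, we let the data expire and make the system rewrite them.
As in the reduction of Meyer and Stockmeyer \cite{MS}, short-lived branches of the automaton check a computation that the event sequence describes.

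\begin{mydef}
(Covering problem)
An instance consists of integers $b\ge2$ and $L$, a set $F_0$, and a nonempty family $\mathcal F$ of sets.
The set $F_0$ and all members of $\mathcal F$ are subsets of $\{0,\dots,L-1\}$ that contain $0$.
A \emph{cover} is a sequence $F_1,F_2,\ldots\in\mathcal F$ with $\bigcup_{i\ge0}(ib+F_i)=\mathbb N$. \hfill$\square$
\end{mydef}

\begin{lem}\label{lem:cover}
\begin{enumerate}
\item Deciding whether a cover exists is PSPACE-hard, with $L$ and $b$ written in unary.
\item Fix $k$ and $\epsilon>0$. A $k$-CNF formula with $N$ variables can be transformed in polynomial time into an instance with $L+b\le(1+\epsilon+o(1))N$ that has a cover exactly when the formula is satisfiable.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
A \emph{queue machine} has control states $Q$, an alphabet $\Gamma$, a nonempty set of transitions $\Delta\subseteq Q\times\Gamma\times Q\times\Gamma$, an initial state $q_0$, and an initial queue $w_1\cdots w_h$.
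Transition $(q,\gamma,q',\gamma')$ changes the state from $q$ to $q'$, removes $\gamma$ from the front of the queue, and appends $\gamma'$.
We first encode its infinite computations as covers.

Split $\{1,\dots,b-1\}$ into two nonempty sets.
Assign to the states $q$ distinct, equally large subsets $\kappa(q)$ of the first set.
Assign to the symbols $\gamma$ distinct, equally large subsets $\kappa(\gamma)$ of the second.
Since $\binom{m}{\lfloor m/2\rfloor}\ge2^m/(m+1)$, this is possible with
\[
b\le\log_2|Q|+\log_2|\Gamma|+O(\log\log(4|Q||\Gamma|)).
\]
Put $\Omega=\{0,\dots,b-1\}$, $L=(h+1)b$, and
\[
F_0=\Omega\cup(b+\kappa(q_0))\cup\bigcup_{i=1}^h(ib+\kappa(w_i)).
\]
For each $(q,\gamma,q',\gamma')\in\Delta$, let $\mathcal F$ contain
\[
\bigl(\Omega\setminus(\kappa(q)\cup\kappa(\gamma))\bigr)\cup(b+\kappa(q'))\cup(hb+\kappa(\gamma')).
\]

Let $F_i$ come from $(q_i,\gamma_i,q_i',\gamma_i')$, and put $q_0'=q_0$.
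Let $\hat\gamma_i$ be the $i$-th symbol of $w_1\cdots w_h\gamma_1'\gamma_2'\cdots$.
In the block $ib+\Omega$, $i\ge1$, the set $F_i$ leaves exactly the offsets $\kappa(q_i)\cup\kappa(\gamma_i)$ uncovered.
The other sets contribute exactly the offsets $\kappa(q_{i-1}')\cup\kappa(\hat\gamma_i)$.
Since codes of the same kind have equal size, the block is covered if and only if $q_i=q_{i-1}'$ and $\gamma_i=\hat\gamma_i$.
Hence a cover exists exactly when the machine has an infinite computation.

1) Take a deterministic polynomial-space Turing machine that always accepts or rejects, and let its final configuration repeat forever.
Write its configurations on a given input as words of a common length $\lambda$, each with a marker $\#$ at both ends.
Let $s_1s_2\cdots$ be their concatenation, and put $s_0=\#$.
Then $s_{i+\lambda}=\varphi(s_{i-1},s_i,s_{i+1})$ for a fixed function $\varphi$.

A queue machine with state $(s_{i-1},s_i)$ and queue $s_{i+1}\cdots s_{i+\lambda-1}$ can remove $s_{i+1}$, append $s_{i+\lambda}$, and so pass from $i$ to $i+1$.
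Start it at $i=1$, and omit the transitions that remove a symbol carrying the rejecting state.
It runs forever exactly when the input is accepted.

2) We may assume that the formula has $m=O(N^k)$ clauses.
Let $K=\lceil(k+1)/\epsilon\rceil$, $\ell=\lceil K\log_2N\rceil$, $h=\lceil N/\ell\rceil$ and $\Gamma=\{0,1\}^\ell$.
The machine works in sweeps of $h$ steps.
In sweep $0$ it fills the queue with an arbitrary assignment.
In sweep $j$, $1\le j\le m$, it copies the queue and blocks at the end unless it has seen a true literal of clause $j$.
After sweep $m$ it runs forever.

The control stores the sweep number, the position and one bit, so $|Q|=O(N^{k+1})$.
Thus $b\le\ell+(k+1)\log_2N+O(\log\log N)$, and
\[
L+b=(h+2)b\le\Bigl(1+\frac{k+1}{K}+o(1)\Bigr)N.
\]
Both $|Q|$ and $|\Gamma|$ are polynomial in $N$, so the construction takes polynomial time.
\end{IEEEproof}

We now turn a covering instance into an automaton.

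\begin{mydef}
(Register)
The register $R$ has \emph{loader} states $y_0,\dots,y_{b-1}$ and \emph{cells} $c_0,\dots,c_{L-1}$.
Its events, called \emph{ordinary}, are $\tau$ and $e_F$ for $F\in\mathcal F$.
\begin{itemize}
\item Event $\tau$ takes $y_l$ to $y_{l+1}$ for $l<b-1$.
\item Event $e_F$ takes $y_{b-1}$ to $\{y_0\}\cup\{c_d:d\in F\}$.
\item Every ordinary event takes $c_d$ to $c_{d-1}$ for $d\ge1$.
\end{itemize}
Its initial set is $I=\{y_0\}\cup\{c_d:d\in F_0\}$. \hfill$\square$
\end{mydef}

Call a sequence of ordinary events \emph{regular} if its $t$-th event has the form $e_F$ exactly when $b$ divides $t$.
After $t$ events of a regular sequence that names $F_1,F_2,\dots$, the set reached from $I$ is
\[
\{y_{t\bmod b}\}\cup\Bigl\{c_d:\ t+d\in\bigcup_{0\le i\le t/b}(ib+F_i)\Bigr\}.
\]
The first event that breaks regularity removes the loader, and the cells then expire within $L$ events.
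This gives three facts.
\begin{itemize}
\item[(R1)] Some infinite sequence of ordinary events keeps $c_0$ present at every instant if and only if a cover exists.
\item[(R2)] At most one loader state is present, and $y_0$ is present only together with $c_0$.
\item[(R3)] From a set of cells, at most $L-1$ ordinary events can occur.
\end{itemize}

\begin{lem}\label{lem:sys}
From a covering instance and integers $p_1,p_2\ge1$, one can construct the following systems without dead states, in time polynomial in their size.
\begin{enumerate}
\item An opacity instance with $L+b+1$ states, where $D^*=\infty$ if a cover exists and $D^*=0$ otherwise.
\item An anonymity instance with $L+b+3$ states, where $D^*\ge2$ if a cover exists and $D^*\le1$ otherwise.
\item An anonymity instance with $p_2(L+b+1)+3p_1+1$ states, where $D^*\ge p_1p_2$ if a cover exists and $D^*\le2$ otherwise.
\end{enumerate}
\end{lem}
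\begin{IEEEproof}
1) Add to $R$ a state $\bot$ and an event $\omega$ that takes every state to $\bot$.
Let $X_0=I$ and $X_A=\{\bot\}$, and let $c_0$ be the only non-secret state.
Attacks reveal nothing, and $\omega$ causes a violation.
The assertion follows from (R1).

\smallskip
2) Add to $R$ three states $f,u,v$.
Whenever an ordinary event is enabled at a loader state, let it also lead from that state to $f$.
A new event $\chi$ takes $c_0$ to $u$, takes $f$ to $v$, and fixes $u$ and $v$.
Let $X_0=I\cup\{f\}$ and $X_A=\{y_0,\dots,y_{b-1},u\}$.

If a cover exists, the system follows it until the first attack.
Up to that point the estimate contains $c_0$ and $f$, and the answer $0$ keeps both.
The system then repeats $\chi$, and the estimate stays $\{u,v\}$ until a second attack.
Hence $D^*\ge2$.

Suppose that there is no cover.
An estimate consisting of cells leads to a violation without attacks: by (R3), $\chi$ must eventually occur, and it gives $\{u\}$.
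The intruder waits until the estimate either equals $\{u,v\}$ or contains $f$ but not $c_0$, and attacks then.
If the system breaks regularity first, only cells remain and no attack is needed.
Otherwise, by (R1), one of the two situations arises.

An attack on $\{u,v\}$ gives a singleton.
In the other situation, the answer $1$ gives a single loader state.
The answer $0$ leaves $f$ and some cells other than $c_0$.
Then $\chi$ gives $\{v\}$, and any ordinary event leaves only cells.
Hence $D^*\le1$.

\smallskip
3) Take copies $R^1,\dots,R^{p_2}$ of the register over the same ordinary events, marking their states and initial sets by superscripts.
Add states $u_j$ for $1\le j\le p_2$, states $z_i,f_i,v_i$ for $1\le i\le p_1$, and a state $\bot$.
Order the \emph{levels} $(i,j)$ lexicographically, and add the following transitions.
\begin{itemize}
\item Every ordinary event takes $z_i$ to $\{z_i,f_i\}$.
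\item Event $\rho$ takes each $v_i$ to $\{z_i,f_i\}$ and each $u_j$ to $I^j$.
\item For each level $(i,j)$ with a successor $(i',j')$, an \emph{exit} event $\chi_{ij}$ takes $f_i$ to $v_{i'}$ and $c_0^j$ to $u_{j'}$.
\item Event $\omega$ takes every state to $\bot$.
\end{itemize}
Let $X_0=\{v_1,u_1\}$, and let $X_A$ consist of all $z_i$ and all $y_0^j$.

Suppose that a cover exists.
At level $(i,j)$, the system plays $\rho$ and then follows the cover until the intruder attacks.
It answers $0$ and, unless the level is the last, plays $\chi_{ij}$.
Throughout, the estimate contains $\{v_i,u_j\}$ or $\{f_i,c_0^j\}$, and both pairs lie in $X_{NA}$.
The intruder must therefore attack at each of the $p_1p_2$ levels.

Suppose that there is no cover, and let the intruder wait.
Until a violation occurs, the estimate is $\{v_i,u_j\}$, or consists of $z_i$, $f_i$ and states of $R^j$, for the current level $(i,j)$.
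Each exit gives a singleton or raises the level.
So by (R1), unless a violation occurs first, some estimate contains $z_i$ but not $c_0^j$.
The intruder attacks the first such estimate.

By (R2), $y_0^j$ is absent, so the answer $1$ gives $\{z_i\}$.
The answer $0$ leaves $f_i$ and states of $R^j$ other than $c_0^j$.
From this set, an ordinary event leaves only states of $R^j$, and any other enabled event gives a singleton.
The same holds from any subset of $R^j$.

The intruder attacks again if and when $y_0^j$ appears.
By (R2), this leaves $\{y_0^j\}$ or only cells.
If $y_0^j$ does not appear within $b$ ordinary events, again only cells remain.
By (R3), a singleton follows in all cases. Hence $D^*\le2$.
\end{IEEEproof}

\subsection{Lower bound for opacity with a binary budget}

The intruder has no influence on the events, and extra information never harms it.
To simulate alternation, we make the budget just large enough for one attack per round, so that the timing of that attack encodes a choice.

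\begin{lem}\label{lem:exp}
For opacity with $D$ in binary, deciding $D^*\le D$ is EXPTIME-hard.
This holds for systems without dead states that have two attacked states and one non-secret state.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: rule games.}
A rule game has a finite set $V$ of facts, a subset $V_A$, and an initial position $V_0\subseteq V$.
Each rule $\sigma$ has a guard $\{g_1,\dots,g_4\}\subseteq V$, with repetitions allowed, and sets $\mathit{del},\mathit{add}\subseteq V$.
In each turn, the intruder may pay $1$ to remove $V_A$ from the position.
The system then picks a rule whose guard lies in the resulting position $K$, and moves to $K'=(K\setminus\mathit{del})\cup\mathit{add}$.
The intruder wins if no rule is applicable.

We build an automaton on $V\cup\{\star,\bot,r_0,\dots,r_4,w_1,\dots,w_4\}$ as follows.
\begin{itemize}
\item Each rule $\sigma$ is an event. It has a self-loop at each fact outside $\mathit{del}$, a transition from $g_j$ to $w_j$ for each $j$, and takes $r_0$ to $\mathit{add}\cup\{\star,r_4\}$.
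\item Event $\tau$ fixes every fact. It takes $r_j$ to $r_{j-1}$ for $j\ge1$, takes $w_j$ to $w_{j-1}$ for $j\ge2$, and takes $w_1$ to $\star$.
\item Event $\omega$ takes every state to $\bot$.
\end{itemize}
Let $X_0=V_0\cup\{\star,r_0\}$ and $X_A=V_A$, and let $\star$ be the only non-secret state.

The answer $1$ is always violating, so we may assume that every attack is answered with $0$ and removes $V_A$.
From $K\cup\{\star,r_0\}$, only a rule event produces $\star$.
In each of the next four steps, only $\tau$ can produce $\star$, and the $j$-th $\tau$ does so exactly when $g_j\in K$.
The system thus avoids a violation precisely by playing $\sigma\tau^4$ for an applicable rule $\sigma$, which leads to $K'\cup\{\star,r_0\}$.
Attacking at one or more of the five instants that follow the events of $\sigma\tau^4$ has the same effect as attacking once at the last of them.
Hence $D^*$ equals the least budget with which the intruder wins the rule game.

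\emph{Step 2: simulating alternation.}
Take an alternating polynomial-space Turing machine all of whose computations halt, and fix an input.
We may assume that in each step the existential player picks a bit $a$ and then the universal player picks a bit $a'$.
These bits, the state and the scanned symbol determine the transition, and halting configurations repeat.
Call a configuration \emph{good} if the machine accepts from it.
From a good configuration, some $a$ leads to good configurations for both values of $a'$.
From any other configuration, for each $a$, some $a'$ leads to a configuration that is not good.
Choose $m$, polynomial in the input length, so that all computations halt within $D=2^m-1$ steps.

The facts are head facts $(q,i)$, tape facts $(i,\gamma)$, counter bits $k_0,\dots,k_{m-1}$, phases $\phi_0,\phi_1,\phi_2$, and $z,o_0,o_1,\mathit{won}$.
Let $V_A=\{z,o_1\}$.
The initial position consists of $\phi_0$, all counter bits, and the facts describing the initial configuration.
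The rules are as follows.
\begin{itemize}
\item \emph{Start}$_j$: guard $\{\phi_0,k_j\}$; delete the guard; add $\phi_1,z,k_0,\dots,k_{j-1}$.
\item \emph{Offer}$_0$: guard $\{\phi_1,z\}$; delete $\phi_1$; add $\phi_2,o_0$.
\item \emph{Offer}$_1$: guard $\{\phi_1\}$; delete $\phi_1$; add $\phi_2,o_1$.
\item \emph{Move}, for each $a,a',q,i,\gamma$: guard $\{\phi_2,o_a,(q,i),(i,\gamma)\}$; delete the guard; add $\phi_0$ and the new head and tape facts for the choices $a,a'$.
\item \emph{Skip}: guard $\{\phi_2\}$; delete $\phi_2,o_0,o_1$; add $\phi_0$.
\item \emph{Catch}: guard $\{\phi_2,z\}$, or $\{(q_{\rm rej},i)\}$ for any $i$, or $\{\mathit{won}\}$; delete nothing; add $\mathit{won}$.
\end{itemize}
A \emph{round} is one passage from $\phi_0$ back to $\phi_0$.
Each \emph{Start} lowers the count $\sum2^j$ over the present bits $k_j$, and lowers it by exactly one if $j$ is the least such index.
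So there are at most $D$ rounds.
Once \emph{Catch} is used, it is applicable forever.

Suppose that the input is accepted.
In each round, the intruder selects a bit $a$ that keeps the configuration good.
If $a=1$, it pays in phase $\phi_1$, which removes $z$ and disables \emph{Offer}$_0$.
If $a=0$, it pays in phase $\phi_2$, which removes $z$ and $o_1$.
In both cases, the system can end the round only by \emph{Skip} or by a \emph{Move} with bit $a$.
The configuration stays good, so \emph{Catch} is never applicable.
After at most $D$ rounds and $D$ payments, no rule is applicable.

Suppose that the input is rejected.
The system uses \emph{Catch} whenever it can, and otherwise plays as follows.
In phase $\phi_0$, it lowers the count by exactly one.
In phase $\phi_1$, it plays \emph{Offer}$_0$ if $z$ is present and \emph{Offer}$_1$ if not.
In phase $\phi_2$, if some $o_a$ is present, it plays a \emph{Move} to a configuration that is not good; if none is, it plays \emph{Skip}.

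To avoid \emph{Catch}, the intruder must remove $z$ in each of the $D$ rounds.
A round ends in \emph{Skip} only if the intruder has paid in both $\phi_1$ and $\phi_2$.
With budget $D$, every round therefore ends in a \emph{Move}.
After $D$ moves the configuration is rejecting, and \emph{Catch} is applicable.
Hence $D^*\le D$ exactly when the input is accepted.
\end{IEEEproof}

\subsection{Classification and optimality}

\begin{thm}\label{thm:class}
(Complexity of verification)
Deciding whether a violation can be enforced is complete for the classes below.
Hardness holds for systems without dead states.
\begin{center}
\begin{tabular}{lll}
\hline
Budget & Anonymity & Opacity\\
\hline
$D=0$ & NL & PSPACE\\
any fixed $D\ge1$ & PSPACE & PSPACE\\
$D$ in unary & PSPACE & PSPACE\\
$D$ in binary & PSPACE & EXPTIME\\
unlimited & NL & PSPACE\\
\hline
\end{tabular}
\end{center}
\end{thm}
\begin{IEEEproof}
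(Membership)
Lemma~\ref{lem:space} covers fixed and unary $D$.
For anonymity, Theorem~\ref{thm:anon} lets us replace a binary $D$ by $\min(D,M+1)$.
For opacity with binary $D$, use Theorem~\ref{thm:alg}.

The remaining cases follow from Lemma~\ref{lem:chain}.
An endless chain, one-sided or not, can be guessed member by member, stopping at a dead state or once its length forces a repetition.
This takes polynomial space in general, and logarithmic space for pair chains.
Savitch's theorem and the closure of NL under complement give the stated classes.

(Hardness)
By Lemma~\ref{lem:cover}, covering is PSPACE-hard.
Part 1 of Lemma~\ref{lem:sys} transfers this to opacity for every budget.
Part 2 transfers it to anonymity with $D=1$.
Part 3, with $p_1=D+1$ and $p_2=1$, handles each fixed $D\ge2$.
Lemma~\ref{lem:exp} gives the EXPTIME entry.

For the NL entries, take an acyclic graph with vertices $s$ and $t$, and add a loop at $t$.
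Use two copies of each vertex as states, and one event for each arc, acting on both copies.
Add a state $\bot$ and an event that takes every state to $\bot$.
Let $X_A=\{\bot\}$, and let $X_0$ consist of the two copies of $s$.
Then $D^*=\infty$ if $t$ is reachable from $s$, and $D^*=0$ otherwise.
\end{IEEEproof}

\begin{thm}\label{thm:fine}
(Limits on faster algorithms)
Let $0<\epsilon<1$.
\begin{enumerate}
\item Assume SETH. For every fixed $D\ge1$, and for either property, $D^*\le D$ cannot be decided in time $2^{(1-\epsilon)n}(n+|E|)^{O(1)}$.
\item For anonymity, it is PSPACE-hard to distinguish $D^*\le2$ from $D^*\ge n^{2-\epsilon}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
1) For fixed $D$, the systems built from Lemma~\ref{lem:sys} in the preceding proof have $L+b+O(1)$ states.
By part 2 of Lemma~\ref{lem:cover}, a $k$-CNF formula with $N$ variables thus yields a system with $n\le(1+\epsilon+o(1))N$ and polynomially many events.
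An algorithm with the stated running time would solve $k$-SAT in time $2^{(1-\epsilon^2+o(1))N}$ for every $k$, contradicting SETH.

2) Apply part 3 of Lemma~\ref{lem:sys} with $p_1=p_2=p$, where $p=(L+b+5)^{\lceil2/\epsilon\rceil}$.
The system has polynomial size, and $n\le p(L+b+5)\le p^{1+\epsilon/2}$.
Hence $p^2\ge n^{2-\epsilon}$, and the assertion follows from part 1 of Lemma~\ref{lem:cover}.
\end{IEEEproof}

\begin{myrek}
For anonymity, one can test in polynomial time whether $D^*=0$ and whether $D^*=\infty$.
In all other cases, attacking at every instant uses at most $\binom{n-1}{2}+1$ times the optimal number of attacks, by Theorem~\ref{thm:anon}.
By Theorem~\ref{thm:fine}, no polynomial-time algorithm approximates $D^*$ within a factor $n^{2-\epsilon}$ unless $\mathrm P=\mathrm{PSPACE}$.
\end{myrek}

\section{Conclusions}

We have shown how to compute, in time $O(|E|2^n)$, the fewest state attacks that force a violation of current-state anonymity or opacity, together with an optimal strategy.
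Under SETH, the base of the exponential cannot be lowered, even for a single attack.
Although one algorithm serves both properties, they behave differently.
Anonymity that can be broken at all can be broken with quadratically many attacks.
Opacity may require exponentially many, and its budget problem is EXPTIME-complete.

Two questions remain open.
The first is the exact worst-case budget for opacity, which we have located between $2^{n-2}$ and $2^{n-1}$.
The second concerns the number of events.
Our extremal systems and the SETH reduction use alphabets that grow polynomially with $n$, and we do not know the exact bounds for a fixed alphabet.

\end{document}
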